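\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\jb}{{\bar\jmath}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Unif}{\mathrm{Unif}}

\begin{document}
\title{A Short Proof of a Corrected Inner Bound for Key Agreement with
Correlated Sources over the Generalized Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three users observe correlated sources. Users 1 and 2 each want a key with
user 3, hidden from the other, and they transmit over a generalized discrete
memoryless multiple access channel. Salimi and Skoglund stated an inner bound
on the key capacity region of this model. We show that the bound is false as
stated, and give a short, self-contained proof of a corrected bound for finite
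alphabets. The corrected bound contains all the rates that their coding scheme
supports and holds with strong secrecy. It gives back the stated bound under
explicit extra conditions, which cover the special case in their capacity
theorem. The proof bins the source and channel variables together and needs only
two elementary lemmas. Three examples show that none of our three changes to the
stated inequalities can be omitted.
\end{abstract}

\section{Introduction}
\noindent Key agreement from correlated observations and public discussion goes
back to \cite{AC} and \cite{Maurer}. A rate limit on the discussion was imposed
in \cite{CN}. In \cite{KDW} and \cite{PER}, a wiretap channel takes the place of
the public link, so that both the sources and the channel contribute to the key.
Two transmitters who distrust each other were studied in \cite{SSA} for sources
and in \cite{LP} for channels. Salimi and Skoglund \cite{SS} combined these
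settings, using correlated sources and a generalized discrete memoryless
multiple access channel (GDMMAC). Their main result \cite[Theorem 1]{SS} is an
inner bound. Its argument links a doubly binned quantization codebook to a
wiretap codebook, invokes the multi-source Wyner--Ziv theorem \cite{Gastpar},
and analyzes two subkeys per user with equivocation lemmas adapted from
\cite{LP}.

Our aim is a simpler proof. The bound cannot be proved in its stated form,
because it contains rate pairs that no scheme achieves. We therefore prove a
corrected bound, for finite alphabets, which keeps every rate pair supported by
the scheme of \cite{SS}. We start from i.i.d.\ source and channel variables and
pretend that a few random bin indices are public. User 3 then decodes by the
Slepian--Wolf argument, and each key is one more bin index. The public indices
are almost independent of the sources, so they can be fixed in advance instead
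of being sent. No covering lemma, Markov lemma, subkeys or equivocation
computation is needed.

The method of fixing bin indices is due to Yassaee, Aref and Gohari \cite{YAG};
related constructions appear in \cite{RR} and \cite{MM}. Drawing a single key
from both kinds of uncertainty was done for one transmitter in \cite{KDW}. In
\cite{SBGSP}, strong secrecy was obtained for pairwise keys over a GDMMAC
without external sources. In \cite[Remark 8 and Appendix B]{Bunin}, a different,
single-transmitter key rate was refuted because of a missing penalty term. What
we add is the application of the method to the model of \cite{SS}, the corrected
region, and the counterexamples. We know of no earlier correction or alternative
proof of \cite[Theorem 1]{SS}.

Section II recalls the model and the stated bound, and Section III gives our
results. Section IV lists cases in which the stated bound is valid, Section V
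gives cases in which it is not, and Section VI concludes. The longer proofs are
in the Appendices. Logarithms are binary and $[x]^+=\max(x,0)$. For
$j\in\{1,2\}$, the other transmitter is $\jb=3-j$. The letter $J$ ranges over
the nonempty subsets of $\{1,2\}$, written $1$, $2$ and $12$. We put
$U_J=(U_j)_{j\in J}$ for random variables and $m(J)=\sum_{j\in J}m_j$ for
numbers.

\section{Preliminaries}
\noindent All alphabets are finite. User $i\in\{1,2,3\}$ observes $S_i^N$, where
the source triples are i.i.d.\ with law $p(s_1,s_2,s_3)$. Using private
randomness, user $j\in\{1,2\}$ maps $S_j^N$ to a key $K_j\in\mathcal K_j$ and an
input $X_j^N$ of the memoryless channel $p(y_1,y_2,y_3|x_1,x_2)$. User $i$
receives $Y_i^N$, and user 3 computes $(\hat K_1,\hat K_2)$ from
$(S_3^N,Y_3^N)$. The eavesdropper on $K_j$ sees $E_j^N$, where
$E_j=(S_\jb,X_\jb,Y_\jb)$.

\begin{definition}\label{def}
A pair $(R_1,R_2)$ is achievable if, for each $\varepsilon>0$ and all large $N$,
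some scheme satisfies, for $j=1,2$,
\begin{gather*}
\Pr\{(\hat K_1,\hat K_2)\ne(K_1,K_2)\}<\varepsilon,\\
I(K_j;E_j^N)<N\varepsilon,\qquad H(K_j)>N(R_j-\varepsilon).
\end{gather*}
It is achievable with strong secrecy if, in addition,
$I(K_j;E_j^N)<\varepsilon$.
\end{definition}

As usual, $\frac1N\log|\mathcal K_j|$ is bounded independently of $N$ and
$\varepsilon$. The converse proofs of \cite{SS} rely on the same convention when
they apply Fano's inequality.

Auxiliary variables always have a joint law of the form
\begin{multline}\label{law}
p(s_1,s_2,s_3)\,p(y_1,y_2,y_3|x_1,x_2)\\
\times\textstyle\prod_{j=1}^2p(u_j|s_j)\,p(v_j)\,p(x_j|v_j).
\end{multline}
For such a law, define
\begin{align}
M_J&=I(U_J;S_J|U_{J^c},S_3)\nonumber\\
&=H(U_J|U_{J^c},S_3)-\textstyle\sum_{j\in J}H(U_j|S_j),\label{M}\\
C_J&=I(V_J;Y_3|V_{J^c})\nonumber\\
&=\textstyle\sum_{j\in J}H(V_j)-H(V_J|V_{J^c},Y_3),\label{C}\\
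\alpha_j&=I(U_j;S_j|S_\jb)=H(U_j|S_\jb)-H(U_j|S_j),\nonumber\\
\ell_j&=I(V_j;Y_\jb|V_\jb,X_\jb)=H(V_j)-H(V_j|V_\jb,X_\jb,Y_\jb).\nonumber
\end{align}
Let $a_J=\alpha(J)-M_J$ and $b_J=C_J-\ell(J)$. Expanding the entropies gives
\begin{align*}
a_j&=I(U_j;S_3|U_\jb)-I(U_j;S_\jb|U_\jb),\\
a_{12}&=I(U_1,U_2;S_3)-I(U_1;S_2|U_2)\\
&\quad-I(U_2;S_1|U_1)-I(U_1;U_2).
\end{align*}
In this notation, \cite[Theorem 1]{SS} asserts that, whenever
\begin{equation}\label{con}
M_J\le C_J\quad\text{for all }J,
\end{equation}
all positive rate pairs satisfying
\begin{equation}\label{stated}
R(J)\le[a_J]^++[b_J]^+\quad\text{for all }J
\end{equation}
are achievable, together with their closed convex hull.

\section{Main Results}
\noindent In the corrected bound, $m_j$ is the rate at which user $j$ describes
its source and $t_j$ is the rate at which it uses the channel.

\begin{theorem}\label{main}
Take a law \eqref{law} on finite alphabets and numbers $m_j,t_j$ such that, for
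all $J$ and $j$,
\begin{equation}\label{split}
m(J)\ge M_J,\qquad t(J)\le C_J,\qquad m_j\le t_j.
\end{equation}
Put
\begin{equation}\label{r}
r_j=\alpha_j-m_j+[t_j-\ell_j]^+.
\end{equation}
Every pair with $0\le R_j\le[r_j]^+$, $j=1,2$, is achievable with strong
secrecy. So is the closed convex hull of all pairs obtained in this way.
\end{theorem}

Appendix I contains the proof. Its idea is to fix a bin index of $V_j^N$ of rate
$H(V_j)-t_j$ and a bin index of $(U_j^N,V_j^N)$ of rate $H(U_j|S_j)+m_j$. The
first two conditions in \eqref{split} let user 3 decode. The third says that the
two rates add up to at most $H(U_j,V_j|S_j)$. User $j$ therefore has enough
private randomness to steer both indices to their prescribed values. The
eavesdropper is left with uncertainty at least $r_j$.

Eliminating $m_j$ and $t_j$ gives a bound in the shape of \eqref{stated}. Let
$\mu_j=I(U_j;S_j|S_3)$ and $\nu_j=I(V_j;Y_3)$, and put
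\begin{gather*}
\sigma_j=[\mu_\jb-C_\jb]^+,\qquad
\tau_j=[\min(\mu_\jb,C_\jb)-\nu_\jb]^+,\\
a_j'=\begin{cases}[a_j]^+,&\sigma_j=0,\\ a_j-\sigma_j,&\sigma_j>0.\end{cases}
\end{gather*}

\begin{corollary}\label{explicit}
Under \eqref{con}, all nonnegative pairs satisfying
\begin{equation}\label{corrected}
\begin{aligned}
R_j&\le a_j'+[b_j-\tau_j]^+,\qquad j=1,2,\\
R_1+R_2&\le a_{12}+[b_{12}]^+
\end{aligned}
\end{equation}
are achievable with strong secrecy, as is their closed convex hull over all such
laws.
\end{corollary}

This is proved in Appendix II. There are three changes from \eqref{stated}. The
penalty $\sigma_j$ is the description rate that user $j$ must take over when the
other user's link is too weak. The penalty $\tau_j$ is the channel rate that
user $j$ must give up to the other user's description. Finally, $a_{12}$ has
lost its positive part.

\begin{proposition}\label{false}
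The region \eqref{stated} can contain positive pairs that are not achievable,
even when \eqref{con} holds strictly. Corollary \ref{explicit} becomes false if
we set $\sigma_1=\sigma_2=0$, or set $\tau_1=\tau_2=0$, or replace $a_{12}$ by
$[a_{12}]^+$.
\end{proposition}

The examples of Section V prove this.

To compare Theorem \ref{main} with the scheme of \cite[Appendix I]{SS}, put
$m_j=r'_{jS}$ and $t_j=r_{jC}+r'_{jC}$ in the notation used there. Up to
vanishing slack, its decoding conditions are the first two conditions in
\eqref{split}, and its key rate is
\[
r_{jS}+r_{jC}=\alpha_j-m_j+t_j-\ell_j\le r_j.
\]
Its partition of the channel codewords among the source bins exists only if
$m_j\le t_j$. Thus Theorem \ref{main} contains all the rates that this scheme
supports. The gap in \cite{SS} lies in inferring $m_j\le t_j$ from \eqref{con}.
Those constraints ensure that \eqref{split} has some solution, but not one that
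yields a prescribed pair in \eqref{stated}.

\section{Special Cases}
\noindent In several situations the correction costs nothing.

\begin{corollary}\label{cases}
For a law satisfying \eqref{con}, all nonnegative pairs in \eqref{stated} are
achievable with strong secrecy in each of these cases:
\begin{enumerate}
\item $a_{12}\ge0$ and $I(U_j;S_j|S_3)\le I(V_j;Y_3)$ for $j=1,2$;
\item $a_1\le0$ and $a_2\le0$;
\item $S_1-S_3-S_2$ is a Markov chain and $b_1,b_2\le0$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In case 1, all penalties vanish because $\mu_j\le\nu_j\le C_j$. In case 2,
$a_{12}\le a_1+a_2\le0$ by \eqref{M}, so \eqref{stated} is unchanged when
$U_1,U_2$ are made constant, and case 1 applies. In case 3, $U_1$ and $U_2$ are
independent given $S_3$. Hence $\mu_j=M_j\le C_j$ and $M_{12}=M_1+M_2$, so
\[
\sigma_j=0,\quad a_j=I(U_j;S_3|S_\jb)\ge0,\quad a_{12}=a_1+a_2.
\]
Also $[b_j-\tau_j]^+=0=[b_j]^+$. Thus \eqref{corrected} equals \eqref{stated}.
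\end{IEEEproof}

The capacity result \cite[Theorem 2]{SS} assumes $S_1-S_3-S_2$ and
$(X_1,X_2)-Y_j-Y_3$ for $j=1,2$. Then
$C_j\le I(V_j;Y_\jb|V_\jb)\le\ell_j$, so case 3 applies. Taking $V_j=X_j$ shows
that the direct part of that theorem is valid, with strong secrecy.

\section{Three Examples}
\noindent In each example $V_j=X_j$ is uniform. Let $T\in\{0,1\}^4$,
$D\in\{0,1\}$ and $\Theta\in\mathbb Z_4$ be independent and uniform, and let
$T_\Theta$ be the bit of $T$ in position $\Theta$.

\emph{Example 1.} The sources $S_1,S_2$ are independent and uniform on
$\{0,1\}^3$, and $S_3=S_1\oplus S_2$. The inputs are $X_1\in\{0,1\}^3$ and
$X_2\in\{0,1\}$, and every user receives $(X_1,X_2)$. Take $U_j=S_j$.

\emph{Example 2.} Here $S_1$ is constant, $S_2=T$ and
$S_3=(\Theta,T_\Theta)$. The inputs lie in $\{0,1\}^4$, $Y_3=X_1\oplus X_2$, and
$Y_1,Y_2$ are constant. Take $U_j=S_j$.

\emph{Example 3.} Here $S_1=(T,D)$, $S_2=T$ and
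$S_3=(\Theta,T_\Theta\oplus D)$. The inputs are $X_1\in\{0,1\}$ and
$X_2\in\{0,1\}^4$, with $Y_3=(X_1,X_2)$ and $Y_1=Y_2=X_1$. Take $U_1=D$ and
$U_2=T$.

\begin{table}[ht]
\centering
\caption{The three examples. In each, $\sigma_2=\tau_2=0$.}\label{tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|ccc}
&Example 1&Example 2&Example 3\\\hline
$M_1,M_2,M_{12}$&$0,0,3$&$0,3,3$&$0,3,4$\\
$C_1,C_2,C_{12}$&$3,1,4$&$4,4,4$&$1,4,5$\\
$a_1,a_2,a_{12}$&$3,3,3$&$0,1,1$&$1,-3,-3$\\
$b_1,b_2,b_{12}$&$0,0,0$&$4,4,4$&$0,4,4$\\
$\sigma_1,\tau_1$&$2,0$&$0,3$&$0,0$\\\hline
Pair in \eqref{stated}&$(2,1)$&$(4,1)$&$(1,3)$\\
Outer bound&$R_1\le1$&$4R_1+3R_2\le16$&$3R_1+R_2\le5$
\end{tabular}
\end{table}

Table \ref{tab} shows that, in each example, \eqref{con} is strict, exactly one
of the three changes is active, and a pair in \eqref{stated} violates the listed
outer bound. Proposition \ref{false} therefore follows from the outer bounds.

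Write $\lesssim$ for an inequality that holds up to $N\delta$, where
$\delta\to0$ as $\varepsilon\to0$ and $N\to\infty$. In Example 1, secrecy and
then Fano's inequality give
\begin{align*}
H(K_1)&\lesssim H(K_1|X_1^N,X_2^N)\lesssim I(K_1;S_3^N|X_1^N,X_2^N)\\
&\le I(K_1,X_1^N;S_3^N)+H(X_2^N)\le N.
\end{align*}
The last mutual information is zero, since $(K_1,X_1^N)$ is generated from
$S_1^N$, which is independent of $S_3^N$. Hence $R_1\le1$, which is exactly the
bound on $R_1$ in \eqref{corrected}. This example alone refutes
\cite[Theorem 1]{SS}. The other two outer bounds are derived in Appendix III.

\section{Conclusion}
\noindent The inner bound of \cite{SS} fails in general, but a corrected form
follows, with strong secrecy, from two basic facts about random binning. The
direct part of the capacity theorem of \cite{SS} is unaffected. We have treated
finite alphabets only and make no claim about the Gaussian example of \cite{SS}.
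We also do not claim that Theorem \ref{main} gives the capacity region.

\section*{Appendix I}
\subsection*{Proof of Theorem \ref{main}}
\noindent A \emph{random bin index of rate $\rho$} is the value of a uniformly
random function into $\{0,1\}^{\lfloor N\rho\rfloor}$. Different indices use
independent functions, and $\Ex$ averages over these functions. A quantity is
\emph{negligible} if it decays exponentially in $N$. With $\|\cdot\|$ denoting
total variation distance, put
\[
d_P(K|Z)=\|P_{KZ}-\Unif\times P_Z\|.
\]
This does not increase when $Z$ is replaced by a function of $Z$, and
$|d_P-d_Q|\le2\|P-Q\|$.

We need two classical facts: the Slepian--Wolf theorem \cite{SW}, with the
binning proof of \cite{Cover}, and privacy amplification \cite{BBCM}. We prove
both. In the lemmas, the sequences are jointly i.i.d., and $w,z$ denote
sequences of length $N$.

\begin{lemma}\label{sw}
Let $W_j^N$ have a random bin index of rate $\rho_j$, and put
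$H_J=H(W_J|W_{J^c},Z)$. Suppose that, for each $J$, either $\rho(J)>H_J$ or
$H_J=0$. Then $(W_1^N,W_2^N)$ can be decoded from $Z^N$ and the two indices with
negligible expected error probability.
\end{lemma}

\begin{IEEEproof}
Given $z$, call $w=(w_1,w_2)$ a candidate if
$p(w_J|w_{J^c},z)\ge2^{-N(H_J+\delta)}$ for all $J$. Output a candidate with the
observed indices. By Hoeffding's inequality, the true pair is a candidate except
with negligible probability. At most $2^{N(H_J+\delta)}$ candidates differ from
it exactly in the components $J$, and none do if $H_J=0$. Each has the observed
indices with probability at most $4\cdot2^{-N\rho(J)}$. Take $\delta>0$ small
and apply the union bound.
\end{IEEEproof}

\begin{lemma}\label{pa}
Let $F$ be a fixed function of $W^N$ with at most $2^{N\beta}$ values, and let
$K$ be a random bin index of $W^N$ of rate $\gamma$. If $\beta+\gamma<H(W|Z)$,
then $\Ex\,d(K|F,Z^N)$ is negligible, uniformly in the choice of $F$.
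\end{lemma}

\begin{IEEEproof}
Fix $\lambda$ with $\beta+\gamma<\lambda<H(W|Z)$, and discard the pairs $(w,z)$
with $p(w|z)>2^{-N\lambda}$. Their total probability $\theta$ is negligible by
Hoeffding's inequality. For fixed $z$, sum over the remaining $w$ to define
\[
\Gamma_{kf}=\textstyle\sum_w p(w|z)\,\mathbf 1\{K(w)=k,\ F(w)=f\}.
\]
The mean of $\Gamma_{kf}$ does not depend on $k$. Its terms are independent, so
its variance is at most $2^{-N\lambda}\Ex\Gamma_{kf}$. Since
$\sum_{k,f}\Ex\Gamma_{kf}\le1$, the Cauchy--Schwarz inequality gives
\[
\textstyle\sum_{k,f}\Ex|\Gamma_{kf}-\Ex\Gamma_{kf}|
\le2^{N(\beta+\gamma-\lambda)/2}.
\]
Averaging over $z$ and restoring the discarded pairs, we get
$\Ex\,d(K|F,Z^N)\le\theta+2^{N(\beta+\gamma-\lambda)/2}$.
\end{IEEEproof}

We now prove the theorem. The set of pairs achievable with strong secrecy is
closed by Definition \ref{def} and convex by time sharing. So we may assume, for
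each $j$, that $R_j=0$ or $0<R_j<r_j$. In Steps 1--3 the inequalities
\eqref{split} are taken to be strict. Step 4 removes this assumption.

Let all variables be i.i.d.\ with law \eqref{law}, and put $W_j=(U_j,V_j)$. Give
user $j$ three random bin indices:
\[
\begin{array}{lll}
B_j&\text{of }V_j^N,&\text{of rate }\beta_j=H(V_j)-t_j,\\
A_j&\text{of }W_j^N,&\text{of rate }\rho_j=H(U_j|S_j)+m_j,\\
K_j&\text{of }W_j^N,&\text{of rate }R_j.
\end{array}
\]
The rates are nonnegative by \eqref{split}. Write $F_j=(A_j,B_j)$ and
$F=(F_1,F_2)$, and let $P$ be the joint law of all variables for given bin
functions.

\emph{Step 1: Decoding.} By \eqref{M}, \eqref{C} and \eqref{split},
\begin{align*}
\beta(J)&>H(V_J|V_{J^c},Y_3),\\
\rho(J)&>H(U_J|U_{J^c},S_3)=H(W_J|W_{J^c},S_3,V_1,V_2).
\end{align*}
Apply Lemma \ref{sw} twice. From $(F,S_3^N,Y_3^N)$, user 3 recovers first
$(V_1^N,V_2^N)$ and then $(W_1^N,W_2^N)$, and hence both keys. Thus the event
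$\mathcal E=\{(\hat K_1,\hat K_2)\ne(K_1,K_2)\}$ has negligible
$\Ex P(\mathcal E)$.

\emph{Step 2: Secrecy.} Put $Z_j=(E_j,W_\jb)$. The source variables are
independent of the channel variables, so
\begin{align*}
H(W_j|Z_j)-\rho_j-\beta_j&=\alpha_j-m_j+t_j-\ell_j,\\
H(W_j|Z_j,V_j)-\rho_j&=\alpha_j-m_j.
\end{align*}
The larger of these two numbers is $r_j$. If it is the first, apply Lemma
\ref{pa} to $K_j$ with the function $F_j$ and side information $Z_j$. If it is
the second, use the function $A_j$ and side information $(Z_j,V_j)$. In both
cases the conditioning variables determine $(F,E_j^N)$. Therefore
$\Ex\,d_P(K_j|F,E_j^N)$ is negligible. For $R_j=0$ it is zero.

\emph{Step 3: Fixing $F$.} We have
\[
H(W_j|S_j)-\rho_j-\beta_j=t_j-m_j>0.
\]
By Lemma \ref{pa}, $e_j=d_P(A_j|B_j,S_j^N)$ has negligible mean. Fix bin
functions for which
\[
\Delta=P(\mathcal E)+\textstyle\sum_jd_P(K_j|F,E_j^N)+5(e_1+e_2)
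\]
is negligible. Since $B_j$ is independent of $S_j^N$,
\[
e_j=\|P_{F_jS_j^N}-q_j\times P_{S_j^N}\|,\qquad q_j=\Unif\times P_{B_j}.
\]
Omitting the superscript $N$, the law under $P$ of the sources, indices, inputs
and outputs is
\[
p(s)\Big[\prod_{j=1}^2P(f_j|s_j)\,P(k_j,x_j|s_j,f_j)\Big]p(y|x_1,x_2),
\]
where $s=(s_1,s_2,s_3)$ and $y=(y_1,y_2,y_3)$. Conditional laws on null events
are chosen arbitrarily. Define $Q$ by replacing each $P(f_j|s_j)$ with
$q_j(f_j)$. Replacing one factor at a time shows that $\|P-Q\|\le e_1+e_2$, so
\[
Q(\mathcal E)+\textstyle\sum_jd_Q(K_j|F,E_j^N)\le\Delta.
\]
The left side is an average over the values of $F$. Hence, for some value $f$,
the conditional law $Q_f=Q(\cdot|F=f)$ satisfies
\[
Q_f(\mathcal E)+\textstyle\sum_jd_{Q_f}(K_j|E_j^N)\le\Delta.
\]
But $Q_f$ is the law of an admissible scheme. The sources have their true
distribution, user $j$ draws its key and input from $P(k_j,x_j|s_j,f_j)$, and
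user 3 runs the decoder of Step 1 with the constant $f$.

In this scheme, couple $K_j$ with a uniform $K_j'$ that is independent of
$E_j^N$, so that $\Pr\{K_j\ne K_j'\}\le\Delta$. By Fano's inequality and
$N\Delta\to0$,
\[
\lfloor NR_j\rfloor=H(K_j'|E_j^N)\le H(K_j|E_j^N)+o(1).
\]
As $H(K_j)\le\lfloor NR_j\rfloor$, this gives both $I(K_j;E_j^N)\to0$ and
$H(K_j)/N\to R_j$. The strict case is proved.

\emph{Step 4: Equality in \eqref{split}.} Call user $j$ \emph{silent} if
$C_j=0$, which forces $M_j=m_j=t_j=0$. For a silent user we may take $V_j$
constant and $U_j$ a function of $S_j$, as follows.

First, $V_j$ is independent of $(V_\jb,Y_3)$. Making it constant, while keeping
the law of $X_j$, changes no $C_J$ and neither of $r_1,r_2$. Second, we use the
standard double Markovity argument \cite{CK}. Let $U_j'$ be the random
probability vector $p_{U_j|S_j}(\cdot|S_j)$. Since $M_j=0$, it equals
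$p_{U_j|U_\jb S_3}(\cdot|U_\jb,S_3)$ almost surely. So replacing $U_j$ by $U_j'$
preserves $M_j=0$ and $M_{12}=M_j+I(U_\jb;S_\jb|S_3)$. As $U_j$ can be drawn
from $U_j'$ with independent randomness, $M_\jb$ does not increase and
$\alpha_j$ does not decrease. Thus \eqref{split} persists and neither of
$r_1,r_2$ decreases. Do this for each silent user in turn.

A silent user now has constant $F_j$, so $e_j=0$. If $J$ contains only silent
users, the two entropies in Step 1 vanish, which Lemma \ref{sw} permits. Hence
Steps 1--3 need strictness only in those inequalities of \eqref{split} that
involve a non-silent user.

To obtain it, regard $n+1$ letters as one. Use independent copies of $V_j$ in
all $n+1$ positions, but generate $U_j$ in only the first $n$. This multiplies
$M_J,\alpha_j$ by $n$ and $C_J,\ell_j$ by $n+1$. Fix $\eta>0$ with $4\eta<C_j$
for every non-silent $j$, and give those users the rates $nm_j+\eta$ and
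$nt_j+2\eta$. Since $C_{12}\ge C_j$, all the required inequalities are strict.
The new value of \eqref{r}, divided by $n+1$, tends to $r_j$ as $n\to\infty$.
Block lengths not divisible by $n+1$ are handled by leaving at most $n$ letters
unused. Taking the closure completes the proof.\hfill$\blacksquare$

\section*{Appendix II}
\subsection*{Proof of Corollary \ref{explicit}}
\noindent From \eqref{M} and \eqref{C}, we have $M_{12}=M_1+\mu_2$,
$C_{12}=C_1+\nu_2$, $M_2\le\mu_2$ and $\nu_2\le C_2$. Choose
\begin{align*}
m_1&=M_1+\sigma_1,&m_2&=\min(\mu_2,C_2),\\
t_1&=C_1-\tau_1,&t_2&=\max(m_2,\nu_2).
\end{align*}
Then $m_1+m_2=M_{12}$, $t_1+t_2=C_{12}$ and $M_2\le m_2\le t_2\le C_2$. If
$t_2=m_2$, then $m_1\le t_1$ because $M_{12}\le C_{12}$. Otherwise
$m_2<\nu_2\le C_2$, so $\sigma_1=\tau_1=0$, and $m_1\le t_1$ because
$M_1\le C_1$. Thus \eqref{split} holds, and \eqref{r} gives
\[
r_1=a_1-\sigma_1+[b_1-\tau_1]^+,\quad r_1+r_2\ge a_{12}+[b_{12}]^+.
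\]
If $\sigma_1=0$ and $a_1<0$, make $U_1$ constant and put $m_1=0$. Then
$M_2=M_{12}=\mu_2=m_2$, so \eqref{split} still holds. This raises $r_1$ by
$-a_1$ and leaves $r_2$ unchanged.

Let $(R_1,R_2)$ satisfy \eqref{corrected}. We have found a point $r$ with
$r_1\ge R_1$ and $r_1+r_2\ge R_1+R_2$. By symmetry there is a point $\tilde r$
with $\tilde r_2\ge R_2$ and $\tilde r_1+\tilde r_2\ge R_1+R_2$. If
$\tilde r_1\ge R_1$, then $\tilde r$ dominates $(R_1,R_2)$. Otherwise some point
of the segment from $r$ to $\tilde r$ has first coordinate $R_1$, and its second
coordinate is at least $R_2$. Taking positive parts of $r$ and $\tilde r$ only
increases them, so Theorem \ref{main} applies.\hfill$\blacksquare$

\section*{Appendix III}
\subsection*{Proof of the outer bounds in Examples 2 and 3}
\noindent We omit the superscript $N$. If $(G,T)$ is independent of $\Theta$,
then
\begin{equation}\label{shearer}
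N-H(T_\Theta|G,\Theta)\le\tfrac14I(G;T).
\end{equation}
This is a case of Shearer's inequality \cite{CGFS}. To see it, add the same
$c\in\mathbb Z_4$ to every entry of $\Theta$. The four shifts have the same law
and together select every bit of $T$. Hence
$H(T|G)\le4H(T_\Theta|G,\Theta)$, which is \eqref{shearer}.

In Example 2, let $G=(K_1,K_2,Y_3)$. Since $K_1$ is independent of $(K_2,T)$, we
have $I(G;T)\le H(G)-H(K_1)$ and $H(G)\ge H(K_1)+H(K_2)$. Fano's inequality and
\eqref{shearer} give
\begin{align*}
H(G)&=H(G|S_3)+I(G;S_3)\\
&\lesssim4N+\tfrac14\big(H(G)-H(K_1)\big).
\end{align*}
Therefore $4H(K_1)+3H(K_2)\lesssim16N$.

In Example 3, let $G=(K_1,X_1,X_2,D)$. As $G$ contains $D$, the left side of
\eqref{shearer} equals $I(G;S_3)$. Secrecy, Fano's inequality and the
independence of $D$ and $(X_2,T)$ give
\begin{align*}
H(K_1)&\lesssim I(K_1;S_3|X_1,X_2)\le I(G;S_3)\\
&\le\tfrac14\big(H(K_1)+N+I(X_2;T)\big).
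\end{align*}
Next, $(S_1,X_1,X_2,\Theta)$ determines $(S_3,Y_3)$, and $\Theta$ is independent
of $(K_2,S_1,X_1,X_2)$. So secrecy and Fano's inequality also give
\begin{align*}
H(K_2)&\lesssim I(K_2;X_2,\Theta|S_1,X_1)=I(K_2;X_2|S_1,X_1)\\
&\le H(X_2|T)\le4N-I(X_2;T).
\end{align*}
Together, these yield $3H(K_1)+H(K_2)\lesssim5N$.\hfill$\blacksquare$

\end{document}
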